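# Heights of Farey peaks in the spectrum of sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting adjacency spectrum of the Erdős–Rényi graph of mean degree $c$ has a peak at every point $2\cos(\pi a/n)$, with $a/n$ in lowest terms. Linear chains alone give this peak a height of order $q^n$, where $q=ce^{-c}$. We ask what the height is when all clusters are included. For every $c>0$ we show that it decays exponentially in $n$. For $q<1/64$, which covers $c\le 1/64$ and $c\ge 6$, we prove the upper bound $q^{\varphi(n)+o(n)}$, where $\varphi$ is Euler's function. This bound is attained when $n$ is a prime, twice a prime, or a power of two. In this range of $c$, the exponent given by chains is therefore exact for prime denominators and twice too large for the other two families. The proof counts the trees that carry such an eigenvalue, by showing that the positions of their side branches have little entropy.

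## I. INTRODUCTION

### A. Some notions about Farey peaks

A sparse random graph contains a positive density of copies of every finite tree, so its spectral density has a delta peak at every tree eigenvalue. Salez [1] proved that these eigenvalues are exactly the totally real algebraic integers. The *positions* of the peaks are thus known.

Much less is known about their *heights*, by which we mean their masses. The peak at zero has a closed form, predicted by Bauer and Golinelli and proved in [2]. Other peaks were studied for large random trees in [3], and a general structure theorem was obtained in [4]. It bounds the height at $\lambda$ by the inverse size of the smallest tree with eigenvalue $\lambda$. However, infinitely many different trees contribute to each nonzero peak, and there is no classification of them.

Avetisov, Krapivsky and Nechaev [5] observed that about 95% of the clusters at the percolation threshold are linear chains, and solved the ensemble of chains exactly. Its peaks lie at the *Farey points* $2\cos(\pi a/n)$. Their heights are proportional to $q^{n-1}/(1-q^n)$, so the peaks are ranked by their denominators. The resulting hierarchy, and its relation to the popcorn and Dedekind functions, were developed further in [6].

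### B. Linear chains and branched clusters

Does this law survive in the random graph itself? The abundance of chains does not settle the question. A peak with large $n$ comes from large clusters, and almost all large clusters are branched.

Let $\rho_n$ be the true height of the peak at $2\cos(\pi a/n)$. Counting conjugates shows that a tree with this eigenvalue has at least $\varphi(n)$ vertices. This gives $\rho_n\le 1/\varphi(n)$ by [4], and $\rho_n=O((eq)^{\varphi(n)})$ below the percolation threshold. We know of no sharper estimate in the literature.

We first show that $-\ln\rho_n$ is of order $n$ for every $c>0$, the threshold included (Theorem 1). Our main result (Theorem 3) is that, for $q<1/64$,
$$
\rho_p=q^{\,p+o(p)},\qquad \rho_{2p}=q^{\,p+o(p)},\qquad \rho_{2^{j}}=q^{\,2^{j-1}+o(2^j)},
$$
where $p$ is prime.

The difficulty is one of entropy. There are about $\binom nr$ ways to put $r$ short branches on a chain. If a fixed power of this number of placements preserved the eigenvalue, the exponent would change for every $q$, however small. Theorem 2 replaces the binomial coefficient by $64^re^{o(n)}$.

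We use Godsil's description of the inverse of a tree [7]. We also use Kotani's principle that absolutely continuous spectrum makes a stationary potential deterministic [8], which we prove for our chains by the method of Breimesser and Pearson [9] and Remling [10]. The reconstruction argument is related to Hochstadt's theorem that the spectrum and half of a Jacobi matrix determine the other half [11]. Here the known part may be much shorter than a half.

Section II defines the model and reduces the problem to counting trees. Section III treats arbitrary $c$. Section IV shows that a small tree with a Farey eigenvalue consists mostly of a few long paths, and Section V counts these trees. Open cases are listed in the Discussion.

## II. THE MODEL

Join each pair of $N$ vertices independently with probability $c/N$, and put $q=ce^{-c}$. As $N\to\infty$, the multiplicity of a fixed eigenvalue $\lambda$, divided by $N$, tends to a limit $\rho(\lambda)$. This limit is the mass at $\lambda$ of the expected spectral measure at the root $o$ of the Poisson($c$) Galton–Watson tree (see [4], Theorem 1).

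For $n\ge3$ let
$$
\Lambda_n=\{2\cos(\pi a/n):\ 0<a<n,\ \gcd(a,n)=1\}.
$$
These $\varphi(n)$ numbers are Galois conjugate up to sign, and the spectrum of a tree is symmetric. Hence they have a common height $\rho_n$, and a common multiplicity in any finite forest. Let $\tau_n$ be the smallest size of a tree with these eigenvalues.

Clusters isomorphic to a tree $T$ have density $q^{|T|}/(c\,|\mathrm{Aut}\,T|)$. The chains with $n-1,\,2n-1,\dots$ vertices therefore contribute
$$
\rho_n^{\rm lin}=\frac{q^{n-1}}{2c\,(1-q^n)}\le\rho_n. \tag{1}
$$
For even $n$, attach two leaves to one end of a chain of $n/2-1$ vertices. This is the Dynkin diagram $D_{n/2+1}$, whose largest eigenvalue is $2\cos(\pi/n)$ [12]. Thus
$$
\rho_n\ge \frac{q^{n/2+1}}{6c}\qquad(n\text{ even}). \tag{2}
$$

For upper bounds, fix $\lambda\in\Lambda_n$. Following [4], call a finite tree *prime* if $\lambda$ is an eigenvalue of it, but not of any forest obtained by deleting one vertex. The eigenvalue is then simple and its eigenvector vanishes nowhere. Primality does not depend on the choice of $\lambda\in\Lambda_n$.

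Call a rooted tree *resonant* if the spectral measure of its root has an atom at $\lambda$. Let $\mathfrak S$ be the set of vertices of the Galton–Watson tree whose spectral measure has such an atom, and let $\partial\mathfrak S$ be its outer boundary. We use three facts from [4] (Theorem 2 and Sections 2.3 and 3.1):

1. Almost surely, the components of $\mathfrak S$ are finite prime trees.
2. If $\mathcal C_o$ is the component of the root, then $\rho(\lambda)=\mathbb E[\mathbf 1_{o\in\mathfrak S}/|\mathcal C_o|]-\mathbb P(o\in\partial\mathfrak S)$.
3. A vertex lies in $\partial\mathfrak S$ exactly when its deletion leaves at least two resonant branches.

Put $\alpha=\mathbb P(o\in\mathfrak S)\ge\rho_n$. These facts give
$$
\mathbb P(\mathrm{Poisson}(c\alpha)\ge2)=\mathbb P(o\in\partial\mathfrak S)\le 1/\varphi(n),
$$
so $\alpha\to0$ as $n\to\infty$.

Every outside neighbour of $\mathcal C_o$ has a child with a resonant subtree. A Galton–Watson vertex has this property with probability $\beta=1-e^{-c\alpha}$. Summing over the possible shapes and rootings of $\mathcal C_o$, we get
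$$
\rho_n\le\frac1c\sum_{T\ \rm prime}\frac{|T|}{|\mathrm{Aut}\,T|}\,q_n^{|T|},\qquad q_n=qe^{c\beta}\to q. \tag{3}
$$

## III. FAREY PEAKS AT ARBITRARY MEAN DEGREE

### A. General formalism: Alternating paths

The useful members of $\Lambda_n$ are those near zero. Put $\tilde n=2n$ for odd $n$, $\tilde n=n$ for $4\mid n$, and $\tilde n=n/2$ otherwise. Then $\varphi(\tilde n)=\varphi(n)$, and the positive members of $\Lambda_n$ are
$$
2\sin(\pi j/\tilde n),\qquad 0<j<\tilde n/2,\quad \gcd(j,\tilde n)=1. \tag{4}
$$

We recall the method of [7]. Let a tree $T$ have positive eigenvalues $\mu_1\le\dots\le\mu_\nu$. Their number $\nu$ is the size of a maximum matching. Choose such a matching, and let $F$ be the forest induced on the matched vertices. Colour $T$ properly in black and white. Orient the matching edges from black to white, and the other edges of $F$ from white to black. For black $u$ and white $v$ in $F$, put
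$$
R(u,v)=\mathbf 1\{\text{there is a directed path from }u\text{ to }v\}.
$$

The black–white block of the inverse adjacency matrix of $F$ has entries $(-1)^jR(u,v)$, where $j$ counts the non-matching edges on the path. In a forest these signs factor into row signs and column signs. By interlacing, the singular values $s_1\ge s_2\ge\cdots$ of $R$ satisfy
$$
1/\mu_j\le s_j(R). \tag{5}
$$

After a topological ordering of the matching edges, $R$ is triangular. It is thus dominated entrywise by the full triangular matrix of ones, which belongs to the chain of $2\nu$ vertices. Hence $\mu_1\ge2\sin\frac{\pi}{4\nu+2}$.

If $T$ has the eigenvalues $\Lambda_n$, comparison with (4) gives $4\nu+2\ge\tilde n$. Together with the trees used in (1) and (2), this yields
$$
\begin{aligned}
&\tau_n=n-1 &&(n\text{ odd}),\\
&n/2\le\tau_n\le n/2+1 &&(4\mid n),\\
&n/4-1\le\tau_n\le n/2+1 &&(n\equiv2 \bmod 4).
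\end{aligned} \tag{6}
$$

### B. Exponential decay in the denominator

By Cayley's formula, $\sum_{|T|=k}k/|\mathrm{Aut}\,T|=k^{k-1}/k!\le e^k$. For $c\ne1$ we have $eq<1$, and (3) gives
$$
\rho_n\le (eq)^{\tau_n}e^{o(n)}. \tag{7}
$$

At $c=1$ large clusters are not exponentially rare, and we need their shape. Let $\Gamma(v)$ be the set of vertices joined to $v$ by a path whose inner vertices have no neighbouring leaf. Choose the maximum matching so that every neighbour of a leaf is matched to a leaf.

On a path $x_0\dots x_l$ counted by $R$, the vertices $x_2,\dots,x_{l-2}$ are matched to non-leaves. Hence $x_{l-1}\in\Gamma(x_1)$. All row and column sums of $R$ are therefore at most $\max_v|\Gamma(v)|$. By (4) and (5), a tree with the eigenvalues $\Lambda_n$ has a vertex with $|\Gamma(v)|\ge n/4\pi$.

The root of the critical Galton–Watson tree is uniform among its vertices. So for every $K$,
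$$
\rho_n\le \mathbb P(|T|>K)+K\,\mathbb P\big(|\Gamma(o)|\ge n/4\pi\big). \tag{8}
$$
The first term is $O(K^{-1/2})$.

To bound the second, give each vertex the value $X=1$ if it has a childless child, and $X=1+\sum_{\rm children}X_i$ otherwise. Then $|\Gamma(o)|\le1+\sum X_i$, the sum being over the children of the root. The quantity $\phi=\mathbb E[z^X;\ \text{the vertex has a child}]$ is the least nonnegative solution of
$$
\phi=z\left[1-e^{-1/e}+e^{-1}(e^\phi-1)\right].
$$
At $z=1$ we have $\phi=1-1/e$, where the right side has derivative $e^{-1/e}<1$. A finite solution thus exists for some $z>1$, and $|\Gamma(o)|$ has an exponential tail. Taking $K=e^{\delta n}$ in (8), with $\delta$ small, completes the proof of the following.

**Theorem 1.** *For every $c>0$ there are $C_1,C_2>0$ such that $e^{-C_1n}\le\rho_n\le e^{-C_2n}$ for all $n\ge3$. The smallest trees satisfy (6). For even $n$, the share of linear chains in the peak is $O(q^{n/2})$.*

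## IV. BACKBONE OF A TREE WITH A FAREY EIGENVALUE

### A. General formalism: Sums of singular values

Write $\|X\|_J$ for the sum of the $J$ largest singular values of a matrix $X$. This is a norm. Let $T$ have $k$ vertices and the eigenvalues $\Lambda_n$, and let $n>4J$. Then (4) and (5) give
$$
\|R\|_J\ \ge\sum_{j\le J,\ \gcd(j,\tilde n)=1}\frac{\tilde n}{2\pi j}\ \ge\ \frac{\varphi(n)}{2\pi}\ln J. \tag{9}
$$
The last step holds because the sum of these $1/j$, multiplied by $\prod_{p\mid\tilde n}(1-1/p)^{-1}$, is at least $\sum_{j\le J}1/j$.

We compare (9) with two upper bounds.

*A general bound.* Let $R'$ be the black-to-white path matrix of any subforest of $F$. The paths through a given vertex form a matrix of rank at most one. Restrict $R'$ to rows in a set $P$ and columns in a set $Q$, and delete a centroid of each component. By Cauchy–Schwarz, the lost paths form a matrix of trace norm at most $\sqrt{|P||Q|}$. After $\lceil\log_2J\rceil$ such rounds all components have size at most $k/J$, so the remainder has operator norm at most $k/J$. Hence
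$$
\|\mathbf 1_PR'\mathbf 1_Q\|_J\le\sqrt{|P||Q|}\,\lceil\log_2J\rceil+k. \tag{10}
$$

*A sharp bound for staircases.* Let $P$ and $Q$ partition $\{1,\dots,m\}$, and put $Z(u,v)=\mathbf 1\{u<v\}$ on $P\times Q$. The $m\times m$ matrix $S(u,v)=\mathrm{sgn}(v-u)$ has eigenvalues $i\cot\frac{(2j-1)\pi}{2m}$, $1\le j\le m$. Therefore $\|S\|_{2J}\le\frac{2m}{\pi}\ln J+O(m)$.

Let $D$ be diagonal, equal to $1$ on $P$ and $-1$ on $Q$. The matrix $(S-DSD)/2$ has each nonzero singular value of the $P\times Q$ block of $S$ twice. Since $2Z$ is this block plus a matrix of ones,
$$
\|Z\|_J\le\frac m{2\pi}\ln J+O(m). \tag{11}
$$

### B. Length of the backbone

Root $T$ anywhere, and count each vertex among its own descendants. Fix an integer $M\ge2$, and put $J_0=M$ and $J_{i+1}=J_i^M$. Let $\mathcal B_i$ be the subtree of vertices with at least $k/J_i$ descendants. It has at most $J_i$ childless vertices, and so at most $J_i$ vertices of degree three or more.

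For $u\in F$, let $\mathrm{top}(u)$ be the highest ancestor joined to $u$ by a directed path, in either direction. Let $\mathcal E_i$ be the set of $u$ for which $u$ or $\mathrm{top}(u)$ lies in $\mathcal B_{i+1}\setminus\mathcal B_i$. Each vertex belongs to at most two of these sets. We may thus fix $i<M$ with $|\mathcal E_i|\le2k/M$.

Put $J=J_{i+1}$. We split the paths counted by $R$ into four classes and bound the norm $\|\cdot\|_J$ of each.

**(a) Paths through a vertex of degree at least three in $\mathcal B_i$.** Their matrix has rank at most $J_i$ and is a difference of two path matrices. By (10), its norm is $O(k\ln J_i)=O(k\ln J/M)$.

Call a vertex *transit* if it has exactly two edges in $\mathcal B_i$, both belong to $F$, and one enters it while the other leaves it.

**(b) Remaining paths through a non-transit vertex of $\mathcal B_i$.** Delete these vertices one by one. Each deletion removes a block of ones, whose norm is at most half its number of rows plus columns. A given vertex can reach at most three of the deleted vertices: the nearest vertex of $\mathcal B_i$, and the next non-transit vertex on either side of it. The same holds for reversed paths. The total norm is $O(k)$.

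**(c) Remaining paths that meet $\mathcal B_i$.** The transit vertices form directed segments. The paths meeting one segment form a staircase matrix, since $u$ reaches $v$ exactly when its entry point is not later than the exit point of $v$.

A black vertex has only its matching edge as an exit, and a white vertex has only its matching edge as an entry. So a transit vertex is matched inside $\mathcal B_i$. Each tree hanging from it therefore contains equally many black and white vertices of $F$. That tree is attached by a single edge, so it supplies only rows or only columns to the staircase.

The staircases thus have at most $|\mathcal B_i|+(k-|\mathcal B_i|)/2$ rows and columns in all. By (11), their total norm is at most
$$
\frac{k+|\mathcal B_i|}{4\pi}\ln J+O(k).
$$

**(d) Paths that avoid $\mathcal B_i$.** Those that also avoid $\mathcal B_{i+1}$ lie in components of size below $k/J$ and contribute at most $k$.

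Any other such path, from $u$ to $v$, has its highest vertex $y$ in $\mathcal B_{i+1}\setminus\mathcal B_i$. If $y\ne u,v$, the edge above $y$ can prolong at most one of the two halves of the path. Then $y=\mathrm{top}(u)$ or $y=\mathrm{top}(v)$. In all cases $u$ or $v$ lies in $\mathcal E_i$. The matrix of these paths is a difference of two path matrices, supported on the rows and columns in $\mathcal E_i$. By (10), its norm is $O(k\ln J/\sqrt M)$.

Adding the four bounds and using (9), we find
$$
2\varphi(n)\le k+|\mathcal B_M|+O(k/\sqrt M)
$$
with an absolute implied constant. Taking $M$ large proves the following.

**Lemma 1.** *For each $\varepsilon>0$ there is $J_*$ with the following property for all large $n$. Every rooted tree with the eigenvalues $\Lambda_n$ and with $\varphi(n)+r\le2n$ vertices has a subtree that contains the root, has at most $J_*$ childless vertices, and omits at most $2r+\varepsilon n$ vertices.*

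We call this subtree the *backbone*.

## V. NUMBER OF PRIME TREES AND THE EXACT EXPONENT

### A. Strands, decorations and seeds

Fix a small $\varepsilon>0$. Let $T$ be a rooted prime tree with $\varphi(n)+r\le2n$ vertices, where $n$ is large.

Cut the backbone just below each vertex that has several backbone children. This leaves at most $2J_*$ vertical paths, called *strands*, which we read upwards. The *decoration* $W_v$ of a backbone vertex $v$ is the rooted forest formed by its children outside the backbone and their descendants. It may be empty.

Call an eigenvalue *good* if it belongs to $\Lambda_n$ and is farther than $\varepsilon/n$ from all other eigenvalues of $T$. A point $2\cos(\pi a/n)$ with $\varepsilon n\le a\le(1-\varepsilon)n$ is farther than $2\varepsilon/n$ from the rest of $\Lambda_n$. So each of the $r$ eigenvalues outside $\Lambda_n$ spoils at most one such point. At most $2r+2\varepsilon n$ eigenvalues are therefore not good.

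Let $\psi_a$ be an orthonormal eigenbasis, with eigenvalues $\lambda_a$. The *good weight* of a vertex set is the sum of $\psi_a(v)^2$ over its vertices and over all good $\lambda_a$. Put $t=\varepsilon/J_*$. The *seed* of a strand is its longest initial segment of good weight at most $tn$. Since $\sum_a\psi_a(v)^2=1$ at each vertex,
$$
\text{total length of the seeds}\le 2J_*tn+2r+2\varepsilon n=2r+4\varepsilon n. \tag{12}
$$

Number the vertices of a strand above its seed $1,\dots,L$. Let $\sigma\in\{0,1\}^L$ mark those with a nonempty decoration. Now fix $L$, the whole subtree descending from the top of the seed, and the ordered list of nonempty decorations above the seed. Let $\mathcal S$ be the set of patterns $\sigma$ that occur with these data in some tree of the above kind. We shall prove that, uniformly in the data,
$$
\ln|\mathcal S|=o(n). \tag{13}
$$

### B. Green functions at the Farey points

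The Green function of a rooted tree with adjacency matrix $A$ is the root entry of $(z-A)^{-1}$. Let $V_v$ be the sum of the Green functions of the trees in $W_v$.

For $1\le v<L$, let $T_v$ be the tree of descendants of $v$, and write its Green function as $1/f_v$. Let $g_v$ be the Green function of $T\setminus T_v$, rooted at $v+1$. On the upper half-plane $\mathbb H$, both $f_v$ and $-g_v$ take values in $\mathbb H$. They obey the same recursion,
$$
f_{v}=z-V_v-1/f_{v-1},\qquad g_{v}=z-V_v-1/g_{v-1}. \tag{14}
$$
Since $T$ is prime, the eigenvalue equation gives
$$
g_v(\lambda_a)=f_v(\lambda_a)=\psi_a(v+1)/\psi_a(v)\qquad(\lambda_a\in\Lambda_n). \tag{15}
$$

Thus the tree below $v$ supplies samples of the Green function of the tree above $v$. A sample taken very close to a pole of $g_v$ says little about $g_v$ elsewhere. We show that many samples are not of this kind.

Put $w_a=\sum_{u\in T_v}\psi_a(u)^2$ and $p_a=\psi_a(v)^2+\psi_a(v+1)^2$. For $\lambda_a\in\Lambda_n$, the restriction of $\psi_a$ to $T\setminus T_v$ is $\psi_a(v)$ times the root column of the resolvent of that tree. So $1-w_a=\psi_a(v)^2|g_v'(\lambda_a)|$, that is,
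$$
\frac{|g_v'(\lambda_a)|}{1+g_v(\lambda_a)^2}=\frac{1-w_a}{p_a}.
$$
Green's identity reads
$$
(\lambda_a-\lambda_b)\sum_{u\in T_v}\psi_a(u)\psi_b(u)=\psi_a(v+1)\psi_b(v)-\psi_a(v)\psi_b(v+1).
$$
Expanding $\psi_a\mathbf 1_{T_v}$ in the eigenbasis, we obtain
$$
w_a(1-w_a)\le p_aD_a,\qquad D_a=\sum_{b\ne a}\frac{p_b}{(\lambda_a-\lambda_b)^2}.
$$

Since $\sum_bp_b=2$, the separation of the good eigenvalues gives $\sum_{\rm good}D_a\le7n^2/\varepsilon^2$. So at most $tn/4$ good eigenvalues have $D_a>28n/(t\varepsilon^2)$. The good weight of $T_v$ exceeds $tn$, so at least $tn/2$ good eigenvalues have $w_a\ge t/2$. Hence at least $tn/4$ points of $\Lambda_n$ satisfy
$$
\frac{|g_v'(\lambda_a)|}{1+g_v(\lambda_a)^2}\le Cn,\qquad C=\frac{56}{t^2\varepsilon^2}.
$$

Let $\gamma(w)=(w-i)/(w+i)$ and $s=\gamma(-g_v)$, so that $|s|\le1$ on $\mathbb H$. Cauchy–Schwarz in the partial fraction expansion of $g_v$ gives
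$$
|g_v(z)-g_v(\lambda_a)|^2\le|z-\lambda_a|^2\,|g_v'(\lambda_a)|\,\frac{|\mathrm{Im}\,g_v(z)|}{\mathrm{Im}\,z}.
$$
For at least $tn/4$ points of $\Lambda_n$ we therefore have
$$
|s(z)-s(\lambda_a)|^2\le Cn\,\frac{|z-\lambda_a|^2}{\mathrm{Im}\,z}\,\big(1-|s(z)|^2\big)\qquad(z\in\mathbb H). \tag{16}
$$

### C. Stationary decorated chains

We use two standard facts about analytic functions on $\mathbb H$ that are bounded by one. Pointwise convergence in $\mathbb H$ implies weak-\* convergence of the boundary values. Two such functions with equal boundary values on a set of positive measure coincide.

Let $(W_v)_{v\in\mathbb Z}$ be a stationary random sequence of finite decorations. For $\mathrm{Im}\,z>1$, the map $g\mapsto1/(z-V_v-g)$ contracts the closed lower half-plane by the factor $(\mathrm{Im}\,z)^{-2}$. By Vitali's theorem, the continued fractions (14) define $f_v$ from $(W_u)_{u\le v}$ and $g_v$ from $(W_u)_{u>v}$, on all of $\mathbb H$.

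Let $\Sigma\subset[-2,2]$ be the set on which the boundary value of $g_0$ is not real. For almost every real $z$, the recursion (14) is a real Möbius map and an isometry of the hyperbolic plane $\mathbb H$. So, up to null sets, every $g_v$ defines the same set $\Sigma$. For an interval $I$, put
$$
\Delta_v=\int_{\Sigma\cap I}\big[\gamma(f_v)-\gamma(\overline{g_v})\big]\,d\lambda .
$$

Fix $\kappa>0$. Apart from a set of measure $\kappa$, split $\Sigma\cap I$ into finitely many pieces, on each of which $\overline{g_0}$ is within hyperbolic distance $\kappa$ of a constant $w\in\mathbb H$. Let $f_v^w$ solve (14) with $f_0^w=w$. On the corresponding piece, the isometry gives $|\gamma(f_v^w)-\gamma(\overline{g_v})|\le\kappa$ for all $v\ge0$.

By contraction and Vitali's theorem, $\gamma(f_v^w)-\gamma(f_v)\to0$ in $\mathbb H$ as $v\to\infty$, and hence weak-\* on the real line. It follows that $\limsup|\Delta_v|\le6\kappa$, so $\Delta_v\to0$. The sequence $\Delta_v$ is stationary, so $\Delta_0=0$ almost surely. Taking all rational intervals $I$, we obtain Kotani's relation for decorated chains.

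**Lemma 2.** *Almost surely, $g_0=\overline{f_0}$ almost everywhere on $\Sigma$.*

### D. Vanishing of the entropy

Suppose that (13) fails, so that $\ln|\mathcal S|\ge hn$ along a sequence of $n$, for some $h>0$. Then $hn\le L\le2n$. Choose one tree for each pattern in $\mathcal S$. Draw $\sigma$ uniformly from $\mathcal S$, and independently draw $v$ uniformly from $\{1,\dots,L-1\}$. Record three objects:

- the decorations seen from $v$, namely $\mathbf W=(W_{v+j})_{j\in\mathbb Z}$;
- the list $\mathbf U$ of the nonempty decorations that remain above $v$;
- the image $\omega$ of Lebesgue measure on $[0,\pi]$ under $\theta\mapsto(\theta,\xi(\theta))$.

Here $\xi(\theta)=\gamma\big(-f_v(2\cos\frac{\pi a}n)\big)$ if $a=\lfloor n\theta/\pi\rfloor$ is coprime to $n$, and $\xi(\theta)=0$ otherwise. We compactify the discrete set of decorations by a point $\infty$. We use this point for sites outside $1,\dots,L$ and for entries past the end of the list. All three objects then lie in compact metric spaces.

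The triple $Y=\big((W_{v+j})_{j\le0},\mathbf U,\omega\big)$ is a function of $v$ and $\sigma_1,\dots,\sigma_v$. The chain rule for the entropy $H$ gives, for each fixed $\ell$,
$$
H(\sigma_{v+1},\dots,\sigma_{v+\ell}\mid Y)\ge \ell h/2-o(1).
$$

Pass to a subsequence along which $(\mathbf W,\mathbf U,\omega)$ converges in law, and relabel $v$ as $0$. The limit $\mathbf W$ is stationary. It contains no $\infty$, because $L\to\infty$ and the mean size of a decoration is at most $2/h$.

For finite-valued $X$, the entropy $H(X\mid Y)$ is the infimum of $-\mathbb E\ln P(X\mid Y)$ over continuous positive probability kernels $P$. It is therefore upper semicontinuous under convergence in law. In the limit,
$$
H(\sigma_1,\dots,\sigma_\ell\mid Y)\ge\ell h/2\qquad\text{for all }\ell. \tag{17}
$$

We contradict (17) by showing that $Y$ leaves only countably many possible futures. Almost surely, one of the following two cases occurs.

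*Case 1: $\Sigma$ has positive measure.* By Lemma 2, $g_0=\overline{f_0}$ on a set of positive measure, and $f_0$ is determined by $Y$. Different candidates for $g_0$ have this property on essentially disjoint sets. So there are only countably many of them.

*Case 2: $g_0$ is real almost everywhere on $[-2,2]$.* By Skorokhod's theorem we may take the convergence to be almost sure, choosing for each recorded triple a tree and a site that produce it. Denote the objects before the limit by $s_n,\xi_n,\omega_n$.

By the contraction in Section V C, $s_n\to s=\gamma(-g_0)$ locally uniformly in $\mathbb H$. Hence $s_n(2\cos\theta+i/n)\to s(2\cos\theta)$ weakly in $L^2(0,\pi)$. The limit has modulus one and $|s_n|\le1$, so the convergence is strong.

Apply (16) at $z=2\cos\theta+i/n$, with $\lambda_a$ the Farey point used to define $\xi_n(\theta)$. Then $|z-\lambda_a|^2/\mathrm{Im}\,z\le41/n$, and $s_n(\lambda_a)=\xi_n(\theta)$ by (15). Thus there are sets $E_n\subset[0,\pi]$ of measure at least $\pi t/4$ with
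$$
\int_{E_n}|\xi_n(\theta)-s(2\cos\theta)|^2\,d\theta\to0 .
$$

By Lusin's theorem, $s(2\cos\theta)$ is continuous on a compact set $E$ whose complement has measure below $\pi t/8$. For each $\kappa>0$, the set
$$
\{(\theta,\xi):\ \theta\in E,\ |\xi-s(2\cos\theta)|\le\kappa\}
$$
is closed and has $\omega_n$-measure at least $\pi t/8-o(1)$. Its $\omega$-measure is therefore at least $\pi t/8$. Letting $\kappa\to0$, we see that $\omega$ gives positive mass to the graph of $s(2\cos\theta)$.

The first marginal of $\omega$ is Lebesgue measure, so the graphs of two different candidates meet in an $\omega$-null set. Again $Y$ leaves only countably many candidates for $g_0$.

Finally, $g_0$ and $\mathbf U$ determine the future pattern. As $z\to i\infty$,
$$
z-1/g_0=V_1+g_1\sim(j+1)/z,
$$
where $j$ is the number of trees in $W_1$. So $g_0$ tells us whether $W_1$ is empty. If it is not, it is the first entry of $\mathbf U$. This determines $V_1$, hence $g_1$, and we continue by induction.

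The conditional law of $(\sigma_j)_{j\ge1}$ given $Y$ is thus almost surely purely atomic. For such a law, the entropy of the first $\ell$ letters is $o(\ell)$. By dominated convergence, this contradicts (17), and (13) is proved.

### E. Counting the trees

Describe a rooted prime tree with $\varphi(n)+r\le2n$ vertices in four steps.

1. Choose the arrangement of the strands, their lengths, the lengths of their seeds, and the number of nonempty decorations on each. The number of choices is polynomial in $n$.
2. Choose the ordered list of all nonempty decorations. There are $\binom{2m-1}{m}\le4^m$ lists of nonempty plane forests with $m\ge1$ vertices in all, and $m\le2r+\varepsilon n$ by Lemma 1.
3. Choose the decorated sites in the seeds. By (12), there are at most $2^{2r+4\varepsilon n}$ choices.
4. Complete the strands from the bottom up. There are at most $2J_*$ of them, so (13) leaves $e^{o(n)}$ choices.

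The product is at most $64^r\,2^{6\varepsilon n}e^{o(n)}$, and $\varepsilon$ is arbitrary. If the size $k$ exceeds $2n$, then $r\ge k/2$, and there are at most $4^k\le16^r$ trees of any kind. We have proved:

**Theorem 2.** *As $n\to\infty$, the number of prime trees for $2\cos(\pi/n)$ with $\varphi(n)+r$ vertices is at most $64^re^{o(n)}$, uniformly in $r\ge0$.*

Insert this bound into (3). For $q<1/64$, the sum over $r$ converges geometrically. The lower bounds (1) and (2) match the result whenever $\varphi(n)\sim n$ for odd $n$, or $\varphi(n)\sim n/2$ for even $n$. This gives our main result.

**Theorem 3.** *Suppose that $q=ce^{-c}<1/64$. Then $\rho_n\le q^{\varphi(n)+o(n)}$ as $n\to\infty$. If $n\to\infty$ in such a way that the sum of $1/p$ over the odd prime divisors $p$ of $n$ tends to zero, then*
$$
\rho_n=\begin{cases}q^{\,n+o(n)}, & n\text{ odd},\\[2pt] q^{\,n/2+o(n)}, & n\text{ even}.\end{cases}
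$$

## VI. DISCUSSION

### A. What remains of the hierarchy

Exponential decay in the denominator, found in [5] for linear chains, holds in the full random graph at every mean degree. Its source is Galois conjugation. Every Farey point has a conjugate within $O(1/n)$ of zero, and a tree can produce such an eigenvalue only through many alternating paths.

The ranking by denominators does not survive unchanged. For $q<1/64$, the peaks with denominators $p$ and $2p$ have the same exponential order. For every $c$, chains make up an exponentially small part of the peaks with even denominator.

The effect is large already for moderate $n$. The Dynkin tree $E_8$ has eight vertices and spectrum $\Lambda_{30}$ [12]. At the percolation threshold, chains therefore supply less than $10^{-9}$ of the peak at $2\cos(\pi/30)$.

### B. Open cases

The exact exponent is not determined here for $q\ge1/64$, and in particular not at $c=1$. Our count includes all possible decorations, and in that range their total weight is too large for the argument. The exponent is also open for denominators with small odd prime factors, such as $3^j$. For all odd $n$ and $c\ne1$, equations (1), (6) and (7) place the height between $q^{n+o(n)}$ and $(eq)^{n+o(n)}$.

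Even for prime $n$, chains do not give the prefactor. A chain of $n-1$ vertices with two leaves at each end also has the eigenvalues $\Lambda_n$ [12], so $\liminf\rho_n/\rho_n^{\rm lin}\ge1+q^4/4$. We do not know whether the ratio tends to this value along the primes.
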